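# Which Monotone Operators Come from Smooth Minimax Problems?

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that treat the two players of a smooth convex-concave game alike, such as simultaneous gradient descent with optimism or anchoring, are usually analyzed through monotonicity and Lipschitz continuity alone. We ask whether this discards anything such a method can see. First, we characterize the restrictions of smooth saddle operators to invariant subspaces by a martingale inequality, up to a factor of 3 in the smoothness constant. Second, we construct a Lipschitz monotone operator on the plane that is not such a restriction, and show that $\mu$-strongly monotone $\ell$-Lipschitz operators require smoothness $\Theta(\ell^2/\mu)$ in the worst case. Finally, we show that a classical method sees the difference. When cycling through problems with a common solution, Kutta's third-order method converges on smooth convex-concave costs, but can diverge on Lipschitz monotone operators however small the learning rate is.

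## 1 Introduction

Ryu, Yuan, and Yin [1] analyze simultaneous gradient descent (simGD), with optimism and with anchoring, for convex-concave costs. They close by observing that three of their four theorems hold for general monotone operators with unchanged proofs. The exception assumes strict convexity in one player's variable, so its hypothesis distinguishes the players.

This raises a question. **If neither the method nor the hypotheses distinguish the players, must a theorem about convex-concave costs extend to monotone operators?**

For **nonsmooth** costs there is a structural reason to expect so. Krauss [2] showed that every maximal monotone operator is the restriction of a saddle subdifferential to the diagonal of a doubled space. His saddle function need not be differentiable, however, so this does not explain the results that assume Lipschitz gradients.

We settle the **smooth** case. The answer is no, even if the learning rate may be reduced by an arbitrary factor, and we identify the property that smooth saddle operators have beyond monotonicity and Lipschitz continuity.

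**Organization.** Section 2 defines lifts of operators to saddle functions and characterizes the operators with a smooth lift. Section 3 constructs a Lipschitz monotone operator with no lift. Section 4 gives a convergence theorem that fails to extend to monotone operators. Each section includes a continuous-time illustration, and the proofs are in the appendix.

**Contribution.** The **main result** is Theorem 1, a dimension-free analog of the Baillon–Haddad theorem for saddle functions. Theorem 2 determines the worst-case cost of lifting a strongly monotone operator, up to a universal constant. Theorems 3 and 4 answer the question above. To our knowledge, they are the first separation of the two smooth classes by a first-order method that treats the players alike.

**Prior work.** Later analyses of anchoring improve the rates of [1] and still rest on monotonicity and Lipschitz continuity [3, 4, 5]. Shugart and Altschuler [6] show that quadratic minimax problems can be solved faster than the corresponding variational inequalities, and [7] proves convergence of negative momentum with alternating updates. Both exploit the distinction between the players.

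Representations of monotone operators by saddle functions and convex functions are due to Krauss [2] and Fitzpatrick [8], and were developed further by Ghoussoub [9]. We know of no earlier criterion for the saddle function to have a Lipschitz gradient.

## 2 Lifting operators to saddle functions

For a differentiable convex-concave $L:\mathbb R^m\times\mathbb R^n\to\mathbb R$, the *saddle operator* is
$$
G_L(x,u)=\big(\nabla_xL(x,u),\,-\nabla_uL(x,u)\big).
$$
Its zeros are the saddle points of $L$. We call $L$ *$R$-smooth* if $\nabla L$ is $R$-Lipschitz. Throughout, $R>0$.

Let $G:\mathbb R^d\to\mathbb R^d$. We call $L$ a *lift* of $G$ if there is an affine isometric embedding $\iota(z)=Vz+c$ of $\mathbb R^d$ into $\mathbb R^{m+n}$ such that
$$
G_L(\iota(z))=VG(z)\qquad\forall z\in\mathbb R^d.
$$
The dimensions $m$ and $n$ are unrestricted.

### 2.1 Continuous-time illustration

Consider the plain, optimistic, and anchored dynamics of [1]:
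$$
\dot z=-g,\qquad \dot z=-\alpha g-\beta\dot g,\qquad \dot z=-g+\frac\gamma t(z_0-z),\qquad\text{where } g=G(z).
$$
If $L$ lifts $G$, then $\iota$ maps a solution of each equation to a solution of the same equation for $G_L$. Distances and the norm of $g$ are preserved.

The same holds in discrete time. Call a method *simultaneous* if each new point is an affine combination of earlier points plus a linear combination of earlier operator values, with prescribed scalar coefficients. If such a method produces $z_k$ on $G$, then it produces $\iota(z_k)$ on $G_L$ when started at $\iota(z_0)$. Thus dimension-free guarantees for convex-concave costs pass to every operator with a sufficiently smooth lift.

### 2.2 Martingale characterization

A *chain* is a finite probability space with $\sigma$-algebras $\mathcal F_0\subseteq\dots\subseteq\mathcal F_{2N}$, where $\mathcal F_0$ is trivial and $\mathcal F_{2N}$ contains all subsets. For a random vector $Z$ on a chain, let
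$$
\Pi Z=\sum_{j\text{ odd}}\big(\mathbb E[Z\mid\mathcal F_j]-\mathbb E[Z\mid\mathcal F_{j-1}]\big)
$$
be the part of $Z$ revealed at odd times. The map $\Pi$ is an orthogonal projection in $L^2$. Consider the condition that, for every chain and every $\mathbb R^d$-valued $Z$ on it,
$$
\mathbb E\|\Pi (G(Z))\|^2\le R^2\,\mathbb E\|\Pi Z\|^2+2R\,\mathbb E\langle G(Z),Z-\mathbb EZ\rangle. \tag{M}
$$

**Theorem 1.** *Let $G:\mathbb R^d\to\mathbb R^d$. If $G$ has an $R$-smooth lift, then (M) holds. If (M) holds, then $G$ has a $3R$-smooth lift on $\mathbb R^d\times\mathbb R^d$.*

Condition (M) contains the two usual inequalities. Let $Z$ be uniform on $\{z,w\}$. Revealing $Z$ at time 2 gives $\Pi=0$, and (M) says that $G$ is monotone. Revealing it at time 1 and applying Cauchy–Schwarz gives
$$
\|G(z)-G(w)\|\le(1+\sqrt2)R\,\|z-w\|. \tag{1}
$$
The operator $(1+\sqrt2)R\,I$ satisfies (M), so the factor 3 cannot be lowered below $1+\sqrt2$.

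Two familiar classes satisfy (M) for different reasons. A monotone linear map commutes with $\Pi$, so (M) holds with $R\ge\|G\|$. If $G$ is *$\beta$-cocoercive*, meaning $\langle G(z)-G(w),z-w\rangle\ge\beta\|G(z)-G(w)\|^2$, then with an independent copy $Z'$ of $Z$,
$$
\mathbb E\|\Pi (G(Z))\|^2\le\tfrac12\mathbb E\|G(Z)-G(Z')\|^2\le\tfrac1\beta\,\mathbb E\langle G(Z),Z-\mathbb EZ\rangle. \tag{2}
$$
So (M) holds with $R=1/(2\beta)$. This covers the Moreau–Yosida regularization that [1] uses to explain optimism.

**Corollary 1.** *Suppose a simultaneous method satisfies $\|G_L(z_k)\|\le C_k\|z_0-z_\star\|$ for every $3R$-smooth convex-concave $L$ in every dimension, every starting point, and every saddle point $z_\star$. Then the same bound holds for every $G$ satisfying (M) and every zero $z_\star$ of $G$.*

**Related prior work.** The Baillon–Haddad theorem says that the gradient of an $R$-smooth convex function is $1/R$-cocoercive [10, Corollary 18.17]. The duality between separately convex functions and martingales that move one variable at a time comes from Burkholder [11] and Aumann and Hart [12]. Obtaining a smooth function from successive envelopes is the idea of Lasry and Lions [13], and Azagra, Le Gruyer, and Mudarra [14] use convex envelopes for smooth extension. Our proof combines these tools with a new family of local lower and upper models.

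## 3 A monotone operator without a lift

Identify $\mathbb R^2$ with $\mathbb C$ and define the *fan operator*
$$
F(re^{i\theta})=\big(q(\theta)^2+i\,\omega(\theta)\big)\,re^{i\theta}.
$$
On the sector $-\pi/4\le\theta\le\pi/4$, set
$$
q=0,\qquad\omega=2\max\{\theta,0\}.
$$
For $\pi/4\le\theta\le7\pi/4$, write $\varphi=\frac23(\theta-\frac\pi4)\in[0,\pi]$ and set
$$
q=\sqrt{6/5}\,\sin\varphi,\qquad\omega=\frac{\pi-\varphi}2+\frac{13}{20}\sin2\varphi.
$$
The second pair of formulas serves only to extend $F$ monotonically to the whole plane.

### 3.1 Continuous-time illustration

Inside the sector, the flow $\dot z=-F(z)$ reads
$$
\dot r=0,\qquad\dot\theta=-\omega(\theta).
$$
Each ray turns rigidly about the origin, like a rib of a closing fan. The distance to the origin is conserved, as it is for the bilinear cost $xu$. Unlike in the bilinear case, different rays turn at different speeds.

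A smooth saddle operator cannot behave this way. Write
$$
D(w,z)=\langle G(w)-G(z),w-z\rangle.
$$
If $G(z_\star)=0$, then $D(w,z_\star)$ is the rate at which the flow decreases $\frac12\|w-z_\star\|^2$. The following lemma says that a smooth saddle operator is nearly affine on points where this rate is small.

**Lemma 1.** *Suppose $G$ has an $R$-smooth lift. For any $w_1,w_2,w_3,z$,*
$$
\|G(w_1)-2G(w_2)+G(w_3)\|\le R\,\|w_1-2w_2+w_3\|+6\sqrt{RS},
$$
*where $S=\frac16\big(D(w_1,z)+4D(w_2,z)+D(w_3,z)\big)$.*

### 3.2 The cost of lifting

We say $G$ is $\mu$-strongly monotone if $D(w,z)\ge\mu\|w-z\|^2$ for all $w,z$.

**Theorem 2.**

*(a) $F$ is monotone and 4-Lipschitz. It has no lift, not even a merely differentiable one.*

*(b) Let $0<\mu\le\ell/2$. Every $\mu$-strongly monotone $\ell$-Lipschitz operator on $\mathbb R^d$ has a $\frac{3\ell^2}{2\mu}$-smooth lift. The operator $\frac\ell8F+\mu I$ belongs to this class, and each of its $R$-smooth lifts has $R\ge\frac{\ell^2}{640\mu}$.*

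In the worst case, therefore, lifting squares the condition number $\ell/\mu$.

**Related prior work.** Holding and Lestas [15] show that the limiting trajectories of twice differentiable saddle dynamics solve a linear ODE. Lemma 1 is a quantitative relative that applies to arbitrary points. Borwein and Wiersma [16] study monotone operators that are not the sum of a subdifferential and a skew linear map. Having no smooth lift is a different obstruction, since saddle operators themselves need not have that form.

## 4 Simultaneous GD with Runge–Kutta steps

Let $G_0,G_1,\dots$ be operators with a common zero $z_\star$. This includes a single fixed problem, and also minibatch training when all minibatches share a solution. Consider Kutta's third-order method with learning rate $\alpha>0$:
$$
\begin{aligned}
w_1&=z_k, & g_1&=G_k(w_1),\\
w_2&=z_k-\tfrac\alpha2g_1, & g_2&=G_k(w_2),\\
w_3&=z_k+\alpha g_1-2\alpha g_2, & g_3&=G_k(w_3),\\
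z_{k+1}&=z_k-\tfrac\alpha6(g_1+4g_2+g_3).
\end{aligned}\tag{SimGD-RK}
$$

### 4.1 Continuous-time illustration

Step $k$ approximates the flow $\dot z=-G_k(z)$ over time $\alpha$. If $G_k$ is monotone, this flow never increases $\|z-z_\star\|$.

For the discrete step, let $S$ be as in Lemma 1 with $G=G_k$ and $z=z_\star$, and set
$$
\delta_1=g_3-g_1,\qquad\delta_2=g_1-2g_2+g_3.
$$
Appendix D verifies the identity
$$
\|z_{k+1}-z_\star\|^2=\|z_k-z_\star\|^2-2\alpha S-\frac{\alpha^2}{12}\|\delta_1\|^2+\frac{\alpha^2}9\|\delta_2\|^2. \tag{3}
$$
The term $2\alpha S$ is Simpson's rule for the continuous-time decrease. The only harmful term is the second difference $\delta_2$, which is the quantity Lemma 1 controls.

### 4.2 Discrete-time convergence analysis

**Theorem 3.** *Let $G_k=G_{L_k}$, where $L_0,L_1,\dots$ are $R$-smooth convex-concave functions with a common saddle point $z_\star$. If $0<\alpha\le1/(5R)$, then along SimGD-RK the distance $\|z_k-z_\star\|$ is nonincreasing, and for $k\ge1$,*
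$$
\min_{0\le j<k}\|G_j(z_j)\|^2\le\frac{40\,\|z_0-z_\star\|^2}{\alpha^2\sqrt k}.
$$
*If the sequence $L_k$ is periodic, then $z_k$ converges to a common saddle point.*

### 4.3 Difficulty with monotone operators

Nothing in Theorem 3 distinguishes the players. Still, no reduction of the learning rate makes it true for monotone operators.

**Theorem 4.** *For every $\alpha>0$ and $R>0$, there are two monotone $R$-Lipschitz operators on $\mathbb R^2$, both vanishing at $0$, and a point $z_0\ne0$ with the following property. When SimGD-RK alternates between the two operators, $\|z_k\|=\lambda^k\|z_0\|$ for some $\lambda>1$.*

**Related prior work.** Qin et al. [17] train GANs with Runge–Kutta solvers. Tadmor [18] proved that small third-order Runge–Kutta steps do not increase the norm for linear monotone operators. Ranocha [19] showed that this property fails for many explicit schemes on nonlinear Lipschitz operators satisfying $\langle G(z),z\rangle\ge0$. For Kutta's method, Theorems 3 and 4 show that it survives for all smooth saddle operators and already fails for Lipschitz monotone ones.

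## 5 Conclusion

We characterized the operators that a simultaneous method can encounter in a smooth minimax problem. They form a strictly smaller class than the Lipschitz monotone operators, and the difference decides whether Kutta's method is stable.

Two questions remain. The best factor in Theorem 1 lies between $1+\sqrt2$ and $3$, and we have not determined it. Also, the divergence in Theorem 4 uses two operators. For one fixed operator, our example shows only that the distance to a solution can increase. We do not know whether some simultaneous method converges on every fixed smooth convex-concave problem at small learning rates, yet fails on a fixed Lipschitz monotone operator at each learning rate.

## A Notation and preliminaries

For $f:\mathbb R^d\times\mathbb R^d\to\mathbb R$, write $f^\dagger(x,u)=-f(u,x)$, and let $\nabla_1f,\nabla_2f$ be the partial gradients. We use two classes of real-valued functions:

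- $f\in\mathcal A_R$ if $f$ is convex in $x$ and $f+\frac R2(\|x\|^2+\|u\|^2)$ is jointly convex.
- $f\in\mathcal B_R$ if $f$ is concave in $u$ and $f-\frac R2(\|x\|^2+\|u\|^2)$ is jointly concave.

The map $f\mapsto f^\dagger$ exchanges the two classes and reverses inequalities. The class $\mathcal B_R$ is closed under translations, convex combinations, addition of constants, and real-valued pointwise infima.

We use three standard facts.

**(F1)** A real-valued $f$ is $R$-smooth if and only if $\frac R2\|\cdot\|^2+f$ and $\frac R2\|\cdot\|^2-f$ are both convex. (Apply [10, Theorem 18.15] to the first of these.) Hence $\mathcal A_R\cap\mathcal B_R$ is the set of $R$-smooth convex-concave functions.

**(F2)** A convex function from a Euclidean space to $[-\infty,\infty)$ that is finite at one point is finite everywhere.

**(F3)** A nonnegative $R$-smooth function $\phi$ satisfies $\|\nabla\phi\|^2\le2R\phi$. This follows by taking a gradient step of size $1/R$.

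The next lemma puts every lift into the antisymmetric form used by Krauss [2].

**Lemma 2.** *$G$ has a lift if and only if there is a differentiable convex-concave $K$ on $\mathbb R^d\times\mathbb R^d$ with $K=K^\dagger$ and $\nabla_1K(z,z)=G(z)$ for all $z$. The lift can be taken $R$-smooth if and only if $K$ can. Every such $K$ satisfies*
$$
\langle G(u),x-u\rangle\le K(x,u)\le\langle G(x),x-u\rangle. \tag{4}
$$

*Proof.* Given a lift $L$, define
$$
\widehat K\big((x,u),(x',u')\big)=L(x,u')-L(x',u).
$$
This function is convex-concave and antisymmetric, and $\nabla_1\widehat K(w,w)=G_L(w)$. Its two terms depend on disjoint variables, so it is $R$-smooth if $L$ is. Then $K(z,z')=\widehat K(\iota(z),\iota(z'))$ inherits these properties, with $\nabla_1K(z,z)=V^TVG(z)=G(z)$.

Conversely, given $K$, antisymmetry yields $\nabla_2K(z,z)=-G(z)$. So $L(x,u)=\frac12K(\sqrt2x,\sqrt2u)$ is a lift with $\iota(z)=(z,z)/\sqrt2$, and it has the same smoothness constant as $K$.

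Since $K(u,u)=0$, convexity of $K(\cdot,u)$ gives the first inequality of (4). Antisymmetry gives the second. ∎

## B Analysis of Theorem 1

**Proof outline.** Condition (M) says that the largest function in $\mathcal A_R$ below the upper bound of (4) still vanishes on the diagonal. From that function we build, for each $z$, a lower model $A_z\in\mathcal A_{3R}$ of the desired $K$. The models are designed so that $A_z\le A_w^\dagger$ for all $z,w$. A final envelope then fits a function of $\mathcal A_{3R}\cap\mathcal B_{3R}$ between the two families.

### B.1 Preliminary lemmas

A *zigzag pair* is a pair $(\xi,\eta)$ of mean-zero $\mathbb R^d$-valued random vectors on a chain, with $\Pi\eta=\eta$. Its *cost* is
$$
c(\xi,\eta)=\tfrac12\mathbb E\|\Pi\xi\|^2+\tfrac12\mathbb E\|\eta\|^2.
$$
For a real-valued $f$, define
$$
P_Rf(x,u)=\inf\big\{\mathbb Ef(x+\xi,u+\eta)+R\,c(\xi,\eta)\big\},
$$
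where the infimum is over all zigzag pairs on all chains. The operator $P_R$ preserves order, and the zero pair shows that $P_Rf\le f$.

**Lemma 3.** *If $f\in\mathcal A_R$, then $P_Rf=f$.*

*Proof.* Fix a zigzag pair. Let $\xi_j=\mathbb E[\xi\mid\mathcal F_j]$, $\eta_j=\mathbb E[\eta\mid\mathcal F_j]$, and $a_j=\mathbb Ef(x+\xi_j,u+\eta_j)$.

For even $j\ge2$ we have $\eta_j=\eta_{j-1}$. Conditional Jensen in the first variable gives $a_j\ge a_{j-1}$.

For odd $j$, conditional Jensen for $f+\frac R2\|\cdot\|^2$ gives
$$
a_j\ge a_{j-1}-\tfrac R2\,\mathbb E\big(\|\xi_j-\xi_{j-1}\|^2+\|\eta_j-\eta_{j-1}\|^2\big).
$$
Summing, and using orthogonality of martingale differences, we get $a_{2N}+R\,c(\xi,\eta)\ge a_0=f(x,u)$. ∎

**Lemma 4.** *If $P_Rf$ is finite at one point, then $P_Rf\in\mathcal A_R$. If in addition $f\in\mathcal B_R$, then $P_Rf\in\mathcal B_R$.*

*Proof.* Let $y=\lambda_1y_1+\lambda_2y_2$ be a convex combination of points $y_i=(x_i,u_i)$ with $\lambda_i>0$. Take any two zigzag pairs $(\xi^i,\eta^i)$, with costs $c_i$. By repeating the last $\sigma$-algebra, we may assume their chains have the same length.

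Form the disjoint union of the two probability spaces with weights $\lambda_i$, and let $I$ be the index of the component. Delay both filtrations by two steps, reveal $I$ during the first two steps, and set
$$
(\xi,\eta)=y_I-y+(\xi^I,\eta^I).
$$

If $I$ is revealed at time 1, this is a zigzag pair of cost $\sum_i\lambda_i\big(c_i+\frac12\|y_i-y\|^2\big)$. Taking infima over the two original pairs gives
$$
P_Rf(y)\le\sum_i\lambda_i\Big(P_Rf(y_i)+\tfrac R2\|y_i-y\|^2\Big).
$$
So $P_Rf+\frac R2\|\cdot\|^2$ is convex, and it is finite everywhere by (F2).

If $u_1=u_2$, we may instead reveal $I$ at time 2. The result is again a zigzag pair, now of cost $\sum_i\lambda_ic_i$. Hence $P_Rf$ is convex in $x$, and $P_Rf\in\mathcal A_R$.

Finally, $P_Rf$ is a real-valued infimum of convex combinations of translates of $f$, plus constants. So it lies in $\mathcal B_R$ if $f$ does. ∎

**Lemma 5.** *Let $U(x,u)=\langle G(x),x-u\rangle$. Then (M) holds if and only if $P_RU(z,z)=0$ for all $z$.*

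*Proof.* Take a zigzag pair and put $Z=z+\xi$, so that $\mathbb EZ=z$. Since $\Pi$ is self-adjoint and $\Pi\eta=\eta$,
$$
\begin{aligned}
\mathbb EU(z+\xi,z+\eta)+R\,c(\xi,\eta)
={}&\mathbb E\langle G(Z),Z-\mathbb EZ\rangle+\tfrac R2\mathbb E\|\Pi Z\|^2\\
&-\mathbb E\langle\Pi (G(Z)),\eta\rangle+\tfrac R2\mathbb E\|\eta\|^2.
\end{aligned}
$$
The second line is minimized by the admissible choice $\eta=\Pi (G(Z))/R$, with value $-\frac1{2R}\mathbb E\|\Pi (G(Z))\|^2$. Thus (M) is equivalent to $P_RU(z,z)\ge0$ for all $z$. The reverse inequality always holds, because $P_RU(z,z)\le U(z,z)=0$. ∎

### B.2 Proof of Theorem 1

**Necessity.** Let $K$ be the $R$-smooth function of Lemma 2. Then $K\in\mathcal A_R$, and $K\le U$ by (4). Lemma 3 gives $K=P_RK\le P_RU\le U$. Both $K$ and $U$ vanish on the diagonal, so Lemma 5 gives (M).

**Sufficiency, step 1: a first envelope.** Assume (M). Then $G$ is continuous by (1). Let $A=P_RU$. By Lemmas 5 and 4,
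$$
A\in\mathcal A_R,\qquad A\le U,\qquad A(z,z)=0.
$$
For $t>0$, the point $z$ lies between $w$ and $w_t=z-t(w-z)$. Convexity of $A(\cdot,z)$ gives
$$
0\le A(w_t,z)+tA(w,z)\le-t\langle G(w_t),w-z\rangle+tA(w,z).
$$
Dividing by $t$ and letting $t\to0$, we obtain
$$
A(w,z)\ge\langle G(z),w-z\rangle. \tag{5}
$$

**Step 2: local models.** For each $z$, define
$$
b_z(w,u)=\tfrac12A(w,2u-z)-\tfrac12\langle G(z),w+z-2u\rangle.
$$
This function has three properties.

1. $b_z(w,z)\ge0=b_z(z,z)$, by (5).
2. $b_z(w,u)\le\frac12\langle G(w)-G(z),w+z-2u\rangle$, because $A\le U$.
3. $b_z$ is convex in $w$, and $b_z+\frac R4\|w-z\|^2+R\|u-z\|^2$ is jointly convex, because $A\in\mathcal A_R$.

Now set
$$
A_z(x,u)=\langle G(z),x-u\rangle-\tfrac R2\|u-z\|^2+\inf_w\Big\{b_z(w,u)+\tfrac R2\|x-w\|^2\Big\}.
$$
Property 1 gives
$$
A_z(z,z)=0,\qquad A_z(x,z)\ge\langle G(z),x-z\rangle. \tag{6}
$$
By the parallelogram law,
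$$
\begin{aligned}
&A_z(x,u)-\langle G(z),x-u\rangle+\tfrac R2\|x-z\|^2+\tfrac{3R}2\|u-z\|^2\\
&\qquad=\inf_w\Big\{b_z(w,u)+\tfrac R4\|w-z\|^2+R\|u-z\|^2+\tfrac R4\|2x-w-z\|^2\Big\}.
\end{aligned}
$$
The expression in braces is jointly convex in $(w,x,u)$ by property 3, so its infimum over $w$ is convex in $(x,u)$. It is finite at $(z,z)$, and hence everywhere by (F2).

Also, for fixed $u$, the function $b_z(w,u)+\frac R2\|x-w\|^2$ is convex in $(w,x)$. So $A_z$ is convex in $x$. Therefore $A_z\in\mathcal A_{3R}$.

**Step 3: the models are ordered.** Fix $z$ and $w$. Use the point $w$ in the infimum defining $A_z(x,u)$, and the point $z$ in the infimum defining $A_w(u,x)$. Property 2 gives
$$
\begin{aligned}
A_z(x,u)&\le\langle G(z),x-u\rangle+\tfrac12\langle G(w)-G(z),w+z-2u\rangle+\tfrac R2\|x-w\|^2-\tfrac R2\|u-z\|^2,\\
A_w(u,x)&\le\langle G(w),u-x\rangle+\tfrac12\langle G(z)-G(w),w+z-2x\rangle+\tfrac R2\|u-z\|^2-\tfrac R2\|x-w\|^2.
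\end{aligned}
$$
The right-hand sides sum to zero. Hence $A_z\le A_w^\dagger$.

**Step 4: a second envelope.** Let $B=\inf_wA_w^\dagger$. By step 3, $B\ge A_z$ for every $z$. So $B$ is real-valued and belongs to $\mathcal B_{3R}$.

Let $K_0=P_{3R}B$. By Lemma 3,
$$
A_z=P_{3R}A_z\le K_0\le B\le A_w^\dagger\qquad\forall z,w.
$$
In particular $K_0$ is finite, so Lemma 4 gives $K_0\in\mathcal A_{3R}\cap\mathcal B_{3R}$. The function $K_0^\dagger$ lies in the same class and obeys the same bounds. By (F1),
$$
K=\tfrac12(K_0+K_0^\dagger)
$$
is $3R$-smooth and convex-concave. It satisfies $K=K^\dagger$ and $K\ge A_z$ for all $z$.

By (6), $K(x,z)\ge\langle G(z),x-z\rangle$, with equality at $x=z$. Thus $\nabla_1K(z,z)=G(z)$, and Lemma 2 supplies the lift. ∎

## C Analysis of Theorem 2

### C.1 Proof of Lemma 1

Let $K$ be as in Lemma 2. For a finitely valued random vector $W$, define
$$
\phi_W(v)=\mathbb E\langle G(W),W-v\rangle-K(\mathbb EW,v).
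$$
Jensen's inequality and the upper bound of (4) show that $\phi_W$ is nonnegative. The lower bound of (4) controls its value at $z$. Thus
$$
\phi_W\ge0,\qquad\phi_W(z)\le\mathbb ED(W,z),\qquad\nabla\phi_W(z)=-\mathbb EG(W)-\nabla_2K(\mathbb EW,z). \tag{7}
$$
So far we have used only differentiability of $K$. When $K$ is $R$-smooth, (F3) gives
$$
\|\mathbb EG(W)+\nabla_2K(\mathbb EW,z)\|\le\sqrt{2R\,\mathbb ED(W,z)}.
$$

Apply this with $W$ uniform on $w_1,w_3$, and again with $W=w_2$. Write $D_j=D(w_j,z)$, which is nonnegative by (4). Since $\nabla_2K$ is $R$-Lipschitz,
$$
\Big\|\frac{G(w_1)+G(w_3)}2-G(w_2)\Big\|\le R\Big\|\frac{w_1+w_3}2-w_2\Big\|+\sqrt R\Big(\sqrt{D_1+D_3}+\sqrt{2D_2}\Big).
$$
By Cauchy–Schwarz,
$$
\sqrt{D_1+D_3}+\sqrt{2D_2}\le\sqrt{\tfrac32\,(D_1+4D_2+D_3)}=3\sqrt S.
$$
Multiplying by 2 proves the lemma. ∎

### C.2 Proof of Theorem 2

**Monotonicity and Lipschitz continuity.** The formulas for $q$ and $\omega$ agree at the edges of the sector. So $F$ is continuous, and it is continuously differentiable off the three rays $\theta\in\{-\pi/4,0,\pi/4\}$. In the orthonormal frame $(e^{i\theta},ie^{i\theta})$, its Jacobian is
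$$
\omega\begin{bmatrix}0&-1\\1&0\end{bmatrix}+T,\qquad T=\begin{bmatrix}q^2&2qq'\\0&q^2+\omega'\end{bmatrix}.
$$

Inside the sector, $T=\operatorname{diag}(0,\omega')$ with $\omega'\in\{0,2\}$, and $|\omega|\le\pi/2$.

Outside the sector, differentiation gives
$$
\omega'=-\tfrac13+\tfrac{13}{15}\cos2\varphi=(q')^2-q^2.
$$
So the symmetric part of $T$ is $(q,q')^T(q,q')\succeq0$. Moreover,
$$
\|T\|^2\le q^4+4q^2(q')^2+(q')^4\le\tfrac32\big(q^2+(q')^2\big)^2\le\tfrac32\big(\tfrac65\big)^2,
$$
so $\|T\|\le3/2$. Here $|\omega|\le\pi/2+13/20<5/2$.

In both regions the Jacobian has norm at most 4 and a positive semidefinite symmetric part. Integrate along any segment whose line misses the origin, and extend to all segments by continuity. This shows that $F$ is monotone and 4-Lipschitz.

**No lift.** Take $w_1=1-i$, $w_2=1$, $w_3=1+i$, and $z=0$. Then
$$
w_2=\frac{w_1+w_3}2,\qquad F(w_1)=F(w_2)=0,\qquad F(w_3)=\frac\pi2(-1+i),\qquad\langle F(w_j),w_j\rangle=0.
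$$
Suppose $F$ has a lift. Let $W$ be either $w_2$ or uniform on $w_1,w_3$. By (7), $\phi_W$ attains its minimum at $0$, so $\mathbb EF(W)=-\nabla_2K(w_2,0)$. The two choices of $W$ give $0=F(w_3)/2$, a contradiction. This proves (a).

**Upper bound in (b).** A $\mu$-strongly monotone $\ell$-Lipschitz operator is $(\mu/\ell^2)$-cocoercive. By (2), it satisfies (M) with $R=\ell^2/(2\mu)$. Theorem 1 gives the lift.

**Lower bound in (b).** The operator $G=\frac\ell8F+\mu I$ is $\mu$-strongly monotone, with Lipschitz constant at most $\ell/2+\mu\le\ell$. At the four points above,
$$
S=\frac{2\mu+4\mu+2\mu}6=\frac{4\mu}3,\qquad\|G(w_1)-2G(w_2)+G(w_3)\|^2=\frac{\pi^2\ell^2}{128}.
$$
Lemma 1 yields $\pi^2\ell^2/128\le36RS=48R\mu$. Hence $R\ge\pi^2\ell^2/(6144\mu)\ge\ell^2/(640\mu)$. ∎

## D Analysis of Theorem 3

### D.1 Proof of identity (3)

This computation holds for any operator with $G_k(z_\star)=0$. Write
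$$
\bar g=\frac{g_1+4g_2+g_3}6=g_2+\frac{\delta_2}6,\qquad g_1=g_2+\frac{\delta_2-\delta_1}2,\qquad g_3=g_2+\frac{\delta_2+\delta_1}2.
$$
By the definitions of $w_2$ and $w_3$,
$$
\begin{aligned}
\langle\bar g,z_k-z_\star\rangle&=S+\frac\alpha3\langle g_2,g_1\rangle+\frac\alpha6\langle g_3,2g_2-g_1\rangle\\
&=S+\frac\alpha2\Big(\|g_2\|^2+\frac13\langle g_2,\delta_2\rangle-\frac{\|\delta_2\|^2-\|\delta_1\|^2}{12}\Big).
\end{aligned}
$$
Also $\|\bar g\|^2=\|g_2\|^2+\frac13\langle g_2,\delta_2\rangle+\frac1{36}\|\delta_2\|^2$. Substituting both into the expansion of $\|z_k-\alpha\bar g-z_\star\|^2$ gives (3). ∎

### D.2 Proof of Theorem 3

**Decrease of the distance.** Each $L_k$ is a lift of $G_k$, so Lemma 1 applies. The stage points satisfy
$$
w_1-2w_2+w_3=2\alpha(g_1-g_2)=\alpha(\delta_2-\delta_1).
$$
Since $\alpha R\le1/5$, Lemma 1 gives $\|\delta_2\|\le\frac15(\|\delta_2\|+\|\delta_1\|)+6\sqrt{RS}$. Rearranging,
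$$
\|\delta_2\|\le\tfrac14\|\delta_1\|+\tfrac{15}2\sqrt{RS}. \tag{8}
$$
Using $(a+b)^2\le6a^2+\frac65b^2$, we get $\frac19\|\delta_2\|^2\le\frac1{24}\|\delta_1\|^2+\frac{15}2RS$. Inserting this into (3) gives
$$
\Delta_k:=\|z_k-z_\star\|^2-\|z_{k+1}-z_\star\|^2\ge\frac\alpha2S+\frac{\alpha^2}{24}\|\delta_1\|^2\ge0. \tag{9}
$$

**Rate.** Let $\rho=\|z_0-z_\star\|$, so that $\sum_k\Delta_k\le\rho^2$. By (8) and (9),
$$
\alpha\|g_1-g_2\|\le\tfrac58\alpha\|\delta_1\|+\tfrac{15}4\alpha\sqrt{RS}\le\Big(\tfrac58\sqrt{24}+\tfrac{15}4\sqrt{\tfrac25}\Big)\sqrt{\Delta_k}\le6\sqrt{\Delta_k}.
$$
Lipschitz continuity gives $\|w_2-z_\star\|\le(1+\alpha R/2)\rho\le1.1\rho$. Next,
$$
\frac\alpha2\|g_1\|^2=\langle g_1,w_1-w_2\rangle=D(w_1,z_\star)-D(w_2,z_\star)+\langle g_2-g_1,w_2-z_\star\rangle.
$$
We have $D(w_1,z_\star)\le6S$, $D(w_2,z_\star)\ge0$, and $\sqrt{\Delta_k}\le\rho$. Therefore
$$
\frac{\alpha^2}2\|G_k(z_k)\|^2\le12\Delta_k+6.6\rho\sqrt{\Delta_k}\le20\rho\sqrt{\Delta_k}. \tag{10}
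$$
Some $j<k$ has $\Delta_j\le\rho^2/k$, which proves the rate.

**Convergence.** Since $\Delta_k\to0$, inequalities (8)–(10) show that $g_1$, $\delta_1$, and $\delta_2$ tend to zero. Hence $G_k(z_k)\to0$ and $z_{k+1}-z_k\to0$.

Suppose the costs have period $N$. For each $j$ and $k$, some $k'\in[k,k+N)$ has $G_{k'}=G_j$. Then
$$
\|G_j(z_k)\|\le\|G_{k'}(z_{k'})\|+R\|z_{k'}-z_k\|\to0\qquad(k\to\infty).
$$
The bounded sequence $z_k$ therefore has a cluster point $z_\infty$ that is a common saddle point. By (9) with $z_\star=z_\infty$, the distance $\|z_k-z_\infty\|$ is nonincreasing. It tends to zero along a subsequence, so $z_k\to z_\infty$. ∎

## E Analysis of Theorem 4

**Proof outline.** We add a rotation to the fan so that one step crosses the ray $\theta=0$. On that step $S=0$, and the last term of (3) outweighs the one before it. A mirror image of the operator then returns the iterate to its original ray with the same gain.

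**One expanding step.** Let $G(z)=F(z)-\frac i2z$. This operator is monotone, 5-Lipschitz, and positively homogeneous. It satisfies $\langle G(z),z\rangle=0$ on the sector.

First suppose $\alpha$ is small. Put $h=\alpha/4$ and start at $z_0=1/(1+ih)$, whose argument is small and negative. Then $g_1=-\frac i2z_0$, which gives $w_2=1$ and $g_2=-\frac i2$. Next,
$$
w_3=(1-2ih)z_0+4ih=1+ih+\mathcal O(h^2),\qquad\arg w_3=h+\mathcal O(h^2)>0.
$$
All three stage points lie in the sector, so $S=0$ for $z_\star=0$. We compute
$$
g_1=-\tfrac i2-\tfrac h2+\mathcal O(h^2),\qquad g_3=i\big(2\arg w_3-\tfrac12\big)w_3=-\tfrac i2+\tfrac h2+2ih+\mathcal O(h^2).
$$
Thus $\delta_1=(1+2i)h+\mathcal O(h^2)$ and $\delta_2=2ih+\mathcal O(h^2)$. By (3),
$$
\|z_1\|^2-\|z_0\|^2=\alpha^2h^2\Big(\frac49-\frac5{12}\Big)+\mathcal O(\alpha^5)=\frac{\alpha^4}{576}+\mathcal O(\alpha^5).
$$
So there is an $\alpha_0>0$ such that $\lambda=\|z_1\|/\|z_0\|>1$ whenever $0<\alpha\le\alpha_0$.

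**Repeating the gain.** Let $\sigma$ be the linear reflection of the plane that exchanges $z_0/\|z_0\|$ and $z_1/\|z_1\|$. Then $z_1=\lambda\sigma z_0$. The operator $G'=\sigma\circ G\circ\sigma$ is also monotone and 5-Lipschitz, and it vanishes at $0$.

Let $\Phi$ be the one-step map of SimGD-RK for $G$. It is positively homogeneous, and the one-step map for $G'$ is $\sigma\circ\Phi\circ\sigma$. Hence
$$
z_2=\sigma\Phi(\sigma z_1)=\lambda\,\sigma\Phi(z_0)=\lambda^2z_0.
$$
By homogeneity, alternating between $G$ and $G'$ gives $\|z_k\|=\lambda^k\|z_0\|$ for all $k$.

**Arbitrary $\alpha$ and $R$.** Choose $s>0$ with $5s\le R$ and $s\alpha\le\alpha_0$. The operators $sG$ and $sG'$ are monotone and $R$-Lipschitz. Running the method on them with learning rate $\alpha$ is the same as running it on $G$ and $G'$ with learning rate $s\alpha$. So the construction above, carried out for $s\alpha$, proves the theorem. ∎
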